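# The Maximal Order of Parallel Inverse-Free Methods for the Zero-Residual Nonlinear Least Squares Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest local convergence order per unit of time that parallel inverse-free methods can guarantee, independently of the dimension, for zero-residual least squares problems with a Lipschitz Jacobian of full column rank. The methods operate on whole vectors and matrices in exact arithmetic, and linear combinations are free. Matrix–vector products, matrix–matrix products, function evaluations and Jacobian evaluations take $a,b,\sigma,\tau$ time units, where $a\le b$ and $a\le\sigma\le\tau$. The maximal order is the least of four explicit algebraic numbers. It is attained with unlimited parallelism, and approached with a bounded number of processors. When all durations equal one, it is the plastic number $1.3247\ldots$, and a short stationary iteration attains it.

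## 1 Introduction

We consider the nonlinear least squares problem

$$\min_{x\in\mathbb R^n}\ \tfrac12F(x)^TF(x),\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$, $m\ge n$, has a Lipschitz continuous Jacobian $J$. At the solution $x^*$, the residual is zero and $J(x^*)$ has full column rank. To avoid the linear systems of the Gauss–Newton method, Iakymchuk and Shakhno [1] use the iteration

$$x_{k+1}=x_k-A_kJ(x_k)^TF(x_k),\qquad A_{k+1}=A_k[2E-J(z_k)^TJ(z_k)A_k],\tag{2}$$

where $E$ is the identity matrix. The choice $z_k=x_{k+1}$ gives a successive method of order 2. The choice $z_k=x_k$ lets the two branches run concurrently and lowers the order to $\varphi=(1+\sqrt5)/2$. For an asynchronous variant they state the order 2. For equations, such methods go back to Ulm [2], Moser [3] and Hald [4], and their parallel forms to Roose [5, 6]. Further variants appear in [7].

These orders refer to iterations of different durations. To see how far they can be improved, we measure the order per unit of time and optimize over all ways of arranging the operations. Let a matrix–vector product, a matrix–matrix product, an evaluation of $F$ and an evaluation of $J$ take $a$, $b$, $\sigma$ and $\tau$ ticks. Throughout, these are positive integers with

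$$a\le b,\qquad a\le\sigma\le\tau .$$

Write $\xi(p,q)$ for the root $\xi>1$ of $\xi^{-p}+\xi^{-q}=1$. We prove that, in the model of Section 2, the maximal dimension-independent order per tick is

$$\lambda=\min\bigl\{\xi(\sigma+a,\ \tau+2a),\ \ \xi(2a,\ \tau+a+b),\ \ \xi(a,\ \tau+a+2b),\ \ 2^{1/b}\bigr\}.\tag{3}$$

The first three terms correspond to the products $H(Jv)$, $(HJ)v$ and $(HJH)v$, through which a new Jacobian and an approximate inverse $H$ can act on the iterate. The lower bound on the error holds for any number of processors and any amount of memory. With a bounded number of processors we attain every order below $\lambda$, and $\lambda$ itself when $\lambda^b\le\varphi$.

Recent lower bounds for nonlinear systems count evaluations and leave the linear algebra free [8, 9]. Product counts for inverting a fixed matrix are studied in [10], and asynchronous curvature updates in [11]. The closest lower bound is Kung's degree argument for parallel computation [12], and the term $2^{1/b}$ is an instance of it. To our knowledge, the other three barriers and the sharpness of (3) are new. Our examples use the familiar idea of revealing coordinates one after another [13]. Our schedules draw on the parallel evaluation of expressions [14] and on the dyadic intervals of Gilbert and Moore [15].

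## 2 Parallel Inverse-Free Methods and the Bound on their Order

All norms are Euclidean or spectral. Let $\mathcal P(B,C,L,r)$ consist of the problems (1), in all dimensions, together with initial data $x_0,A_0$, such that:

- $F(x^*)=0$, the inverse $A^*=[J(x^*)^TJ(x^*)]^{-1}$ exists, $\|A^*\|\le B$ and $\|J(x^*)\|\le C$;
- $\|J(x)-J(y)\|\le L\|x-y\|$ in the closed unit ball about $x^*$;
- $\max\{\|x_0-x^*\|,\|A_0-A^*\|\}\le r$.

At time 0, the vector $x_0$, the matrix $A_0$ and the identity matrices are *ready*. A *parallel inverse-free method* applies the following operations to ready objects:

- linear combinations, transpositions and outer products $uv^T$, which take no time;
- matrix–vector and matrix–matrix products, which take $a$ and $b$ ticks;
- evaluations of $F$ and $J$, which take $\sigma$ and $\tau$ ticks.

Any finite number of operations may run concurrently. In the lower bound, the coefficients of the linear combinations may depend on the problem in an arbitrary way. The methods of Section 3 use only fixed integer coefficients.

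The model contains the three methods of [1], their hyperpower and multistep variants, unpreconditioned Newton–Krylov methods and Broyden's inverse updates. It excludes assembling arrays entry by entry, as in Gaussian elimination or coordinatewise divided differences.

A method *has order* $\nu>1$ if, for all $B,C,L>0$, there are $r,c_1,c_2>0$ such that on $\mathcal P(B,C,L,r)$ its approximation at each time $t$ has error at most $c_1\exp(-c_2\nu^t)$.

**Theorem 2.1** *For every $r>0$ there is $c>0$ with the following property. For every integer $T\ge0$, the class $\mathcal P(2,2,2,r)$ contains a problem, with $m=n$ depending on $T$ and with $F$ of degree at most two, on which every vector $x$ that can be ready by time $T$ satisfies*

$$\|x-x^*\|\ge\exp(-c\lambda^T).$$

*In particular, no parallel inverse-free method has order greater than $\lambda$.*

*Proof.* We first remove outer products. By induction, using $a\le b$, a matrix ready by time $t$ has the form $M+\sum u_iv_i^T$, where $M,u_i,v_i$ can be ready by time $t$ and $M$ is formed without outer products. Its product with a vector $w$ is a linear combination of $Mw$ and the $u_i$. Hence outer products yield no additional vectors.

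All our examples have $x_0=0$ and $A_0=E$. Thus a matrix ready by time $t$ is a linear combination of $E$, of Jacobians ready by time $t$, of their transposes, and of products of two matrices ready by time $t-b$. We give one example for each term of (3).

*The first three terms.* Let $(p,q)$ be one of the three pairs in (3), and let $\xi=\xi(p,q)$. Note that $p\le q$ and $p\le\sigma+a$. Write $x=(u,v)$, where $u$ and $v$ have coordinates indexed by $1-q,\dots,T+1$. For $0<\gamma<1$, put

$$F(u,v)=(v,\ u-Q(u)),\qquad Q(u)_i=\begin{cases}\gamma,&i\le0,\\ u_{i-p}u_{i-q},&i\ge1.\end{cases}$$

Then $J(x)=S-D(x)$, where $S(u',v')=(v',u')$ and $D(x)(u',v')=(0,Q'(u)u')$. The map $x\mapsto D(x)$ is linear, and $\|D(x)\|\le2\|x\|$.

The solution is $v^*=0$, $u_i^*=\gamma^{n_i}$, where $n_i=1$ for $i\le0$ and $n_i=n_{i-p}+n_{i-q}$ otherwise. Induction gives $\xi^i\le n_i\le\xi^{i+q}$. Hence $\|x^*\|\to0$ as $\gamma\to0$, uniformly in $T$. Since $S$ is orthogonal, the problem lies in $\mathcal P(2,2,2,r)$ for some $\gamma$ independent of $T$.

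Let $U_t$ be the space of vectors $u$ that vanish at all indices greater than $t$, and put

$$V_t=U_t\times U_t,\qquad W_t=U_t\times U_{t+a}.$$

The matrix $Q'(u)$ is lower triangular, so every $J(x)^T$ preserves every $V_t$. Also $D(x)D(x')=0$. For $i\ge1$ we have $(Q'(u)u')_i=u_{i-q}u'_{i-p}+u_{i-p}u'_{i-q}$, and therefore

$$u\in U_s\ \Longrightarrow\ \operatorname{range}D(x)\subset\{0\}\times U_{s+q},\tag{4}$$

$$u,u'\in U_s\ \Longrightarrow\ D(x)x'\in\{0\}\times U_{s+p}.\tag{5}$$

We claim that every vector ready by time $t$ lies in $W_t$. This is clear for $t=0$. Assume it for all earlier times. A value of $F$ ready by time $t$ has its argument in $W_{t-\sigma}$, so it lies in $U_{t-\sigma+a}\times U_{t-\sigma+p}\subset W_t$. It remains to show that $MW_s\subset W_t$ for every matrix $M$ ready by time $s=t-a$.

Let $\mathcal K$ be the algebra of matrices that preserve $V_t$, and let $\mathcal D=\{D(x):x\in W_{s-\tau}\}$. Since $W_s\subset V_t\subset W_t$, we have $\mathcal KW_s\subset V_t\subset W_t$. A Jacobian ready by time $s'\le s$ lies in $\mathcal K+\mathcal D$. By (4), it lies in $\mathcal K$ if $s'-\tau+q\le t$.

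For the first two pairs, this inequality holds with $s'=s-b$. Thus all matrices ready by time $s-b$ lie in $\mathcal K$, and $M\in\mathcal K+\mathcal D$. Moreover,

$$\mathcal DW_s\subset\{0\}\times U_{s+2a}\subset W_t,$$

by (4) for the first pair and by (5) for the second.

For the third pair, the inequality holds with $s'=s-2b$. Thus all matrices ready by time $s-b$ lie in $\mathcal K+\mathcal D$. Since $\mathcal D\mathcal D=0$, the matrix $M$ lies in the span of $\mathcal K$, $\mathcal K\mathcal D$ and $\mathcal D\mathcal K$. Now (5), with $p=a$, gives

$$\mathcal K\mathcal DW_s\subset\mathcal KV_t\subset W_t,\qquad \mathcal D\mathcal KW_s\subset\mathcal DV_t\subset\{0\}\times U_{t+a}\subset W_t.$$

This proves the claim. A vector ready by time $T$ therefore has $u_{T+1}=0$, and its error is at least $\gamma^{\xi^{T+1+q}}$.

*The fourth term.* Put $\kappa=1/(2^{a/b}-1)$ and $n=\lfloor\kappa2^{T/b}\rfloor+1$. Define $F(u)_1=u_1-\gamma$ and $F(u)_i=u_i-\gamma u_{i-1}$ for $2\le i\le n$. The solution is $u_i^*=\gamma^i$, and again a small $\gamma$ independent of $T$ puts the problem in the class.

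By induction, matrices ready by time $t$ have zero entries wherever $|i-j|>2^{t/b}$. A second induction shows that vectors ready by time $t$ vanish beyond the index $\kappa2^{t/b}$. Indeed, a product or a value of $F$ reaches at most the index $(\kappa+1)2^{(t-a)/b}=\kappa2^{t/b}$. The error at time $T$ is thus at least $\gamma^n$.

Choosing the example for the least term of (3) proves the theorem. ∎

## 3 Methods of Maximal Order and their Convergence

Consider first the pipelined method

$$y_t=F(x_{t-\sigma})+J(x_{t-\tau-a})(x_{t-a}-x_{t-\sigma}),\tag{6}$$

$$x_{t+a}=x_{t-a}-H_ty_t+R_t(x_t-x_{t-a}),\tag{7}$$

$$H_{t+b}=H_t+R_tH_t,\tag{8}$$

$$R_{t+b}=R_t^2+[E-H_tJ(x_{t-\tau})-R_t],\tag{9}$$

where $x_t=x_0$, $H_t=A_0J(x_0)^T$ and $R_t=0$ for $t\le0$. Formulas (7)–(9) define the terms with positive indices.

Without the bracket, (8)–(9) is the classical product form of the Schulz iteration. The bracket brings in a new Jacobian without making one matrix product wait for another. Each tick starts two evaluations, three matrix–vector products and three matrix–matrix products. If time is counted from the end of a start-up of fixed length, every quantity with index $t\ge0$ is ready at time $t$.

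**Theorem 3.1** *The method (6)–(9) has order $\nu=\min\{\lambda,\varphi^{1/b}\}$. Thus its order is maximal whenever $\lambda^b\le\varphi$, in particular whenever $b\le2a$.*

*Proof.* Put $J_*=J(x^*)$, $e_t=x_t-x^*$, $Z_t=E-H_tJ_*-R_t$ and $G_t=H_t[J(x_{t-\tau})-J_*]$. Substitution gives

$$R_{t+b}=R_t^2+Z_t-G_t,\qquad Z_{t+b}=R_tZ_t+G_t,$$

$$e_{t+a}=Z_te_{t-a}+R_te_t-H_t(y_t-J_*e_{t-a}),$$

$$y_t-J_*e_{t-a}=F(x_{t-\sigma})-J_*e_{t-\sigma}+[J(x_{t-\tau-a})-J_*](e_{t-a}-e_{t-\sigma}).$$

The sequence $\theta_t=2^{-\nu^t}$ decreases. By the choice of $\nu$, we have $\theta_{t-p}\theta_{t-q}\le\theta_t$ for the three pairs in (3), and also for $(p,q)=(b,2b)$ and $(b,b)$.

Let $h=2(B+1)(C+L)$ and $c=hL$. Choose $\eta\in(0,1]$ such that $16c\eta\le1$ and $4c\eta\sum_{t\ge1}\theta_{t-\tau-3b}\le\ln2$. We prove by induction that

$$\|e_t\|\le\eta\theta_t,\quad\|Z_t\|\le2c\eta\theta_{t-\tau-b},\quad\|R_t\|\le4c\eta\theta_{t-\tau-2b},\quad\|H_t\|\le h .$$

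For $t\le0$ we have $\theta_t\ge1/2$, while $e_t$ and $Z_t$ are $O(r)$. So for small $r$ the estimates hold at these indices, and $\|H_0\|\le h/2$. In the inductive step, the identities above yield

$$\|Z_{t+b}\|\le8c^2\eta^2\theta_{t-\tau-2b}\theta_{t-\tau-b}+c\eta\theta_{t-\tau}\le2c\eta\theta_{t-\tau},$$

$$\|R_{t+b}\|\le16c^2\eta^2\theta_{t-\tau-2b}^2+2c\eta\theta_{t-\tau-b}+c\eta\theta_{t-\tau}\le4c\eta\theta_{t-\tau-b},$$

$$\|e_{t+a}\|\le c\eta^2\bigl(2\theta_{t-\tau-b}\theta_{t-a}+4\theta_{t-\tau-2b}\theta_t+\tfrac52\theta_{t-\tau-a}\theta_{t-\sigma}\bigr)\le\eta\theta_{t+a}.$$

The bound on $H_{t+b}$ follows by iterating $\|H_{t+b}\|\le(1+\|R_t\|)\|H_t\|$ and using the choice of $\eta$.

Finally, if $b\le2a$, then $\lambda^{-b}+\lambda^{-2b}\ge\lambda^{-2a}+\lambda^{-\tau-a-b}\ge1$, so $\lambda^b\le\varphi$. ∎

When matrix products are slow, the branch (8)–(9) limits the order. To cover all durations, we expand $x^*-x_0$ in a series of products and schedule each product separately. Put $\delta=\tau+a-\sigma\ge1$ and $\alpha=\lambda^{-a}$. The four terms of (3) give

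$$1+\lambda^\delta\ge\lambda^{\tau+2a},\qquad\lambda^{-\tau-a-b}\ge1-\alpha^2,\qquad\lambda^{-\tau-a-2b}\ge1-\alpha,\qquad\lambda^b\le2.\tag{10}$$

Since $\lambda^{-\tau-a-b}\le\alpha^2$, we also have $\alpha^2\ge1/2$.

Let $x_0$ and an $n\times m$ matrix $H$ be ready at time 0. For the iterates to be constructed, write $J_s=J(x_s)$ and $d_k=x_k-x_{k-1}$, and put

$$N_0=E-HJ_0,\qquad N_s=H(J_{s-1}-J_s)\quad(s\ge1),$$

$$g_\delta=F(x_0),\qquad g_k=F(x_k)-F(x_{k-1})-J_{k-\delta}d_k\quad(k>\delta).$$

A *word* is a tuple of integers $\omega=(s_1,\dots,s_j;k)$ with $j\ge0$, $s_i\ge0$ and $k\ge\delta$. Its *value* and *weight* are

$$v(\omega)=-N_{s_1}\cdots N_{s_j}Hg_k,\qquad|\omega|=\lambda^{s_1}+\dots+\lambda^{s_j}+\lambda^{k+\sigma+a}.$$

The word has *level* $t$ if $\lambda^t\le|\omega|<\lambda^{t+1}$. It is *admissible* if, for each $i=1,\dots,j$, the tail $(s_{i+1},\dots,s_j;k)$ has level at least $s_i+\delta$. The method is

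$$x_t=x_{t-1}+\sum_{\omega\text{ admissible of level }t}v(\omega),\qquad t=1,2,\ldots\tag{11}$$

Each sum is finite, and its words contain only indices smaller than $t$. So (11) is a well-defined recursion. All levels exceed $\delta$, and hence $x_t=x_0$ for $t\le\delta$. The next two lemmas give the accuracy and the running time of this method.

**Lemma 3.2** *Let $F$ satisfy the first two conditions defining $\mathcal P(B,C,L,r)$. Let $\|H\|\le h$, $\eta=\min\{1/2,1/(4hL)\}$ and $0<\varrho\le1/2$. Assume that*

$$\|x_0-x^*\|\le\eta,\qquad\|N_0\|\le\varrho/4,\qquad\|HF(x_0)\|\le\tfrac14\eta\varrho^{\lambda^{\tau+2a}}.$$

*Then $\|x_t-x^*\|\le\eta\varrho^{\lambda^{t+1}}$ for all $t\ge0$, and $\sum_{s\ge0}\|N_s\|\varrho^{-\lambda^s}\le1/2$.*

*Proof.* Let $w_t$ be the sum of $\|v(\omega)\|\varrho^{-|\omega|}$ over the admissible words of level $t$. Then $\|d_t\|\le w_t\varrho^{\lambda^t}$.

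Suppose that $\sum_{k<t}w_k\le\eta$. The points $x_k$ with $k<t$ lie within $\eta$ of $x_0$, where the Lipschitz condition holds. For $\delta<k<t$, the first inequality of (10) gives

$$\|g_k\|\le L\|d_k\|\sum_{i=k-\delta+1}^k\|d_i\|\le L\eta w_k\varrho^{\lambda^k+\lambda^{k-\delta}}\le L\eta w_k\varrho^{\lambda^{k+\sigma+a}}.$$

Also $\|N_s\|\le hL\|d_s\|$ for $1\le s<t$. Consequently,

$$\sum_{s<t}\|N_s\|\varrho^{-\lambda^s}\le\tfrac14+hL\eta\le\tfrac12,\qquad\sum_{\delta\le k<t}\|Hg_k\|\varrho^{-\lambda^{k+\sigma+a}}\le\tfrac\eta4+hL\eta^2\le\tfrac\eta2 .$$

Summing over all words with indices smaller than $t$, we get $\sum_{k\le t}w_k\le\frac\eta2\sum_{j\ge0}2^{-j}=\eta$. By induction, these estimates hold for every $t$. The series of admissible words therefore converges absolutely, and the limit $x_\infty$ of the iterates satisfies $\|x_t-x_\infty\|\le\eta\varrho^{\lambda^{t+1}}$.

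Since $HJ_l=E-\sum_{s\le l}N_s$, telescoping gives

$$HF(x_\infty)=\sum_{k>\delta}d_k+\sum_{k\ge\delta}Hg_k-\sum_{k>\delta}\ \sum_{s\le k-\delta}N_sd_k .$$

The first term is the sum of the values of all admissible words. The second cancels those with $j=0$, and the third cancels those with $j\ge1$. Thus $HF(x_\infty)=0$. In the closed ball of radius $\eta$ about $x_0$ we have $\|E-HJ(x)\|\le1/2$, so $HF$ is injective there. Hence $x_\infty=x^*$. ∎

We schedule products by the following *dyadic rule*. Suppose the factors of a matrix product are assigned, in their order, disjoint half-open dyadic subintervals of a unit interval. Suppose also that each factor with an interval of length $2^{-\ell}$ is ready by time $t-\ell b$. Then the product can be ready by time $t$.

To see this, proceed from short intervals to long ones. The factors inside any dyadic interval of length $2^{-\ell}$ can be multiplied by time $t-\ell b$, because either one factor occupies the whole interval or each factor lies in one of its halves.

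**Lemma 3.3** *The iterate $x_t$ of (11) can be ready by time $t$, for every $t\ge0$.*

*Proof.* Assume this for smaller indices. For $s,k<t$, the matrix $J_s$ is then ready by time $s+\tau$. The vector $g_k$ is ready by time $k+\sigma$, because $k-\delta+\tau=k+\sigma-a\ge k$.

Fix an admissible word $\omega$ of level $t$. Put $\Delta_0=-J_0$ and $\Delta_s=J_{s-1}-J_s$ for $s\ge1$. We schedule the product

$$H\Delta_{s_1}H\Delta_{s_2}\cdots H\Delta_{s_j}Hg_k.\tag{12}$$

Since $N_0=E+H\Delta_0$, the vector $-v(\omega)$ is a sum of products obtained from (12) by deleting some pairs $H\Delta_0$. The schedule below also serves these products, with the deleted factors omitted.

*Blocks and slots.* We place the matrix factors on the half-line, calling $[i-1,i)$ *block* $i$. The product of the factors in block $i$ is to be ready by time $t-ia$. For a factor $\Delta_s$, put

$$\mu=\lambda^{s-t-1},\qquad\ell_i=\Bigl\lfloor\frac{t-ia-s-\tau}{b}\Bigr\rfloor .$$

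We call $\mu$ its *mass*. If $\ell_i\ge0$, its *slots* in block $i$ are the dyadic intervals of length $2^{-\ell_i}$. Any slot meets the requirement of the dyadic rule for that block.

Since $t-ia-s-\tau+1\le(\ell_i+1)b$, we have $\mu\ge\alpha^{i-1}\lambda^{-\tau-a-(\ell_i+1)b}$. By (10),

$$\mu\ge2\alpha^{i-1}(1-\alpha)2^{-\ell_i}\quad\text{if }\ell_i\ge1,\qquad\mu\ge\alpha^{i-1}(1-\alpha^2)\quad\text{if }\ell_i=0.\tag{13}$$

Let $\Phi$ be the piecewise linear function with $\Phi(i)=1-\alpha^i$ for $i=0,1,\ldots$ Its slope in block $i$ is $\alpha^{i-1}(1-\alpha)$.

*Placing the factors $\Delta_s$.* We go from left to right. Let $z$ be the right endpoint of the last assigned slot, with $z=0$ initially. We maintain the invariant that $\Phi(z)$ is at most the total mass already placed.

Suppose that $z$ lies in block $i$ and that $\Delta_s$ comes next. Since $|\omega|<\lambda^{t+1}$, the weight of the unplaced part of $\omega$, divided by $\lambda^{t+1}$, is less than $1-\Phi(z)\le\alpha^{i-1}$. By admissibility and (10), it is at least $\mu(1+\lambda^\delta)\ge\mu\lambda^{\tau+2a}$. Comparing the integer exponents gives $s+\tau\le t-(i+1)a$. Hence $\ell_i\ge\ell_{i+1}\ge0$, and the slots of $\Delta_s$ tile blocks $i$ and $i+1$.

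Find the slot that contains $z$, and assign $\Delta_s$ to the next one. The invariant is preserved if $\Phi$ increases by at most $\mu$ over these two slots. There are three cases.

1. Both slots have length at most $1/2$. By (13), each contributes at most $\mu/2$.
2. Both have length 1. The increase is $\alpha^{i-1}(1-\alpha^2)\le\mu$.
3. The first has length at most $1/2$, and the second is block $i+1$. Using $\alpha^2\ge1/2$ and (13) for block $i+1$, we bound the increase by
$$\alpha^{i-1}(1-\alpha)(\tfrac12+\alpha)\le\alpha^i(1-\alpha^2)\le\mu .$$

Let the final value of $z$ lie in block $I$. The invariant gives $\lambda^{k+\sigma+a-t-1}<\alpha^{I-1}$, that is, $k+\sigma\le t-Ia$. Thus $g_k$ is ready by time $t-Ia\ge0$.

*Placing the factors $H$.* Each value taken by $z$, including the first and the last, begins a gap of positive length. The gap ends at the next assigned slot or at the end of its block, whichever comes first. If the gap is a whole block, assign it to the corresponding factor $H$.

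Otherwise, the gap adjoins one or two assigned slots in the same block, and its endpoints are multiples of the shortest of their lengths. Assign to $H$ a dyadic interval of that length inside the gap. This meets the dyadic rule, since $H$ is ready before every $\Delta_s$.

The product in block $i$ can now be ready by time $t-ia$, for $i=1,\dots,I$. Applying blocks $I,I-1,\dots,1$ to $g_k$, one every $a$ ticks, completes (12) by time $t$. ∎

The number of concurrent operations in (11), and the number of terms in its sums, grow without bound. Restarting keeps both bounded at an arbitrarily small loss of order.

**Theorem 3.4** *The method (11), with $H=A_0J(x_0)^T$, has order $\lambda$. Moreover, every order $\nu\in(1,\lambda)$ is attained by repeating a fixed finite set of operations, and hence with a bounded number of processors.*

*Proof.* The matrix $H$ is ready after $\tau+b$ ticks. On $\mathcal P(B,C,L,r)$, it is bounded, while $N_0$ and $HF(x_0)$ are $O(r)$. For small $r$, Lemma 3.2 with $\varrho=1/2$ and Lemma 3.3 give the first statement.

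For the second, fix an integer $K\ge\tau+2a$. One *stage* replaces $(x_0,H)$ by $(x_K,PH)$, where

$$P=\sum_{j\ge0}\ \ \sum_{\lambda^{s_1}+\dots+\lambda^{s_j}<\lambda^{K+1}}N_{s_1}\cdots N_{s_j}.$$

This is a fixed finite computation.

To bound its duration, take one product in $P$ and put $\ell_i=\lceil(K+1-s_i)/b\rceil+1$. Give its factors, from left to right, the first available dyadic intervals of lengths $2^{-\ell_i}$. Since $\lambda^b\le2$, the total length used, including gaps, is at most

$$\sum_i2^{1-\ell_i}\le\sum_i\lambda^{s_i-K-1}<1.$$

The matrix $N_s$ is ready by time $s+\tau+b$. By the dyadic rule, $P$ is ready by time $K+1+\tau+3b$. So a stage takes at most $K+1+\tau+4b$ ticks.

Now suppose that $\|H\|\le h$ and $\max\{\|x_0-x^*\|,\|E-HJ_*\|\}\le\varepsilon$. There is $c=c(h,C,L)$ such that, for small $\varepsilon$, Lemma 3.2 applies with $\varrho=(c\varepsilon)^{\lambda^{-\tau-2a}}$.

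We have $HJ_*=E-\sum_sN_s$, and $P$ is a partial sum of the expanded Neumann series of $(HJ_*)^{-1}$. By Lemma 3.2, the omitted terms have total norm at most $\varrho^{\lambda^{K+1}}$. The same lemma gives $\|P\|\le1+\varrho$ and $\|HJ_*\|\le2$. Therefore

$$\max\{\|x_K-x^*\|,\|E-PHJ_*\|\}\le2(c\varepsilon)^\kappa,\qquad\kappa=\lambda^{K+1-\tau-2a}>1 .$$

Take $h$ to be twice a bound on the norm of the initial $H$. For small $r$, the successive error bounds decrease with order $\kappa$, and the product of the corresponding factors $1+\varrho$ is at most 2. Hence $\|H\|\le h$ persists through all stages. The resulting order per tick is $\kappa^{1/(K+1+\tau+4b)}$, which tends to $\lambda$ as $K\to\infty$. ∎

Theorems 2.1 and 3.4 together determine the running time up to an additive constant.

**Corollary 3.5** *Let $B,C,L\ge2$, and let $r>0$ be sufficiently small. The least worst-case time in which a parallel inverse-free method, with no limit on the number of processors, reaches accuracy $\varepsilon$ on $\mathcal P(B,C,L,r)$ is*

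$$\frac{\ln\ln(1/\varepsilon)}{\ln\lambda}+O(1),\qquad\varepsilon\to0 .$$

## 4 Numerical Values of the Orders

The values in this section are computed from the formulas and are not measured timings. Tab. 1 lists the four terms of (3) for $a=\sigma=\tau=1$. Each term gives the minimum in one of the rows, so each example in Theorem 2.1 is extremal for some durations.

**Table 1.** The terms of (3), with the maximal order $\lambda$ in bold.

| $b$ | $\xi(2,3)$ | $\xi(2,2+b)$ | $\xi(1,2+2b)$ | $2^{1/b}$ |
|---|---|---|---|---|
| 1 | **1.325** | **1.325** | 1.380 | 2.000 |
| 2 | 1.325 | **1.272** | 1.285 | 1.414 |
| 3 | 1.325 | 1.237 | **1.232** | 1.260 |
| 4 | 1.325 | 1.211 | 1.197 | **1.189** |

Tab. 2 compares known orders with the maximal one when all four durations equal one. Each iteration is charged one tick for the evaluations and one for each layer of products between them and the next iterate. Independent products are overlapped.

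**Table 2.** Orders per tick for $a=b=\sigma=\tau=1$.

| Method | Order per iteration | Ticks | Order per tick |
|---|---|---|---|
| Synchronous parallel form of (2) | $\varphi$ | 3 | 1.174 |
| Successive form of (2) | 2 | 4 | 1.189 |
| Ulm's method, $m=n$ | 2 | 3 | 1.260 |
| Moser's method, $m=n$ | $\varphi$ | 2 | 1.272 |
| Method (6)–(9) | 1.325 | 1 | **1.325** |

The asynchronous method of [1] is intended for a slow matrix branch. Its stated order 2 refers to a pass with at least two consecutive matrix products, which amounts to at most $2^{1/(2b)}$ per tick. For $a=\sigma=\tau=1$ and every $b\ge4$, formula (3) gives $\lambda=2^{1/b}$. In this range, the time needed to double the number of correct digits can be reduced from $2b$ to $b$ ticks, and no method in the model can guarantee less.
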